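# Sharp Local Error Orders for Interpolation by Wendland's Functions in Several Variables

Claude

*Autonomous unpublished manuscript*

**AMS classifications:** 41A05, 41A25, 41A40, 41A63, 65D05

**Keywords:** Multivariate interpolation, local error bounds, saturation, Kriging, compactly supported radial basis functions.

## Abstract

Wu and Schaback bound the error of radial basis function interpolation at a point by a power of the density $h$ of the centres in a fixed ball around that point. The centres outside the ball are unrestricted. For Wendland's $C^{2k}$ function on $\mathbb R^n$ the power is $k+1/2$. We show that for odd $n\ge3$ no smoothness of the interpolated function improves this bound. Every nonzero $f$ in the native space has a nonempty open set of points at which suitable centres produce an error of at least $ch^{k+1/2}$, for all small $h$. If $f$ is also real analytic, this happens at almost every point. The centres depend on $f$, the point and $h$, stay in a bounded region, and are separated by a multiple of $h$. For even $n$ the local order improves to $k+1$ when $f$ has half a derivative more than the native space requires. A smooth example excludes every larger order if the ball is smaller than the support of the basis function.

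## 1 Introduction

A positive definite function $\psi(x)=\phi(|x|)$ on $\mathbb R^n$ and a finite set $X$ of centres assign to each function $f$ an interpolant $P_Xf$, the linear combination of the translates $\psi(\cdot-y)$, $y\in X$, which equals $f$ on $X$. We take $n\ge2$, an integer $k\ge0$, and Wendland's function [18]

$$\phi=I^k(1-r)_+^{\lfloor n/2\rfloor+k+1},\qquad (Ig)(r):=\int_r^\infty tg(t)\,dt .$$

For $n=3$, $k=1$ this is a multiple of $(1-r)_+^4(4r+1)$. With

$$s:=2k+1,\qquad \tau:=(n+s)/2,\qquad m:=s+\lfloor n/2\rfloor,$$

it satisfies

$$c(1+|\omega|^2)^{-\tau}\le\hat\psi(\omega)\le C(1+|\omega|^2)^{-\tau}, \tag{1.1}$$

$$\phi(r)=(1-r)_+^m\,q(r),\qquad q\text{ a polynomial},\quad q(1)>0 \tag{1.2}$$

(see [18], [19]; for even $n$, (1.1) follows from dimension $n+1$ by integration in one variable). The native space $F_\phi$ is therefore the Sobolev space $H^\tau(\mathbb R^n)$, with an equivalent norm $\|\cdot\|$.

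Fix $\rho>0$ and let $K_\rho(x)$ be the closed ball of radius $\rho$ about $x$. The local density $h_\rho(x)$ is the largest distance from a point of $K_\rho(x)$ to $X$. For a single function $f$ and a multi-index $\mu$ with $|\mu|\le k$, we study

$$E_\mu(f,x,h):=\sup\left\{|(f-P_Xf)^{(\mu)}(x)|\ :\ X\subset\mathbb R^n\text{ finite},\ h_\rho(x)\le h\right\}.$$

Theorems 4.5 and 5.14 of Wu and Schaback [21], applied to (1.1) as in [19], give

$$E_\mu(f,x,h)\le C\,\|f\|\,h^{s/2-|\mu|},\qquad f\in F_\phi,\ x\in\mathbb R^n,\ h\le h_0 . \tag{1.3}$$

Their paper closes by contrasting orders of this kind with the much higher ones known on grids. We ask how far (1.3) can be improved for smooth $f$.

For odd $n\ge3$ it cannot be improved for any $f\ne0$. Theorem 6.1 provides, for each nonzero $f\in F_\phi$, a nonempty open set of points $x$ with

$$E_\mu(f,x,h)\ge c(f,x)\,h^{s/2-|\mu|}\qquad\text{for all small }h. \tag{1.4}$$

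For even $n$ and $f\in H^{\tau+1/2}$, the order rises from $k+1/2$ to $k+1$ (Theorem 6.3). If $\rho<1$, some $f\in C_0^\infty$ admits no higher order (Theorem 6.4).

The exponent in (1.3) is known to be sharp for the unit ball of $F_\phi$, by lower bounds for the Kriging function (Schaback [14]). There the extremal function changes with the centres. For fixed smooth functions the literature points to higher orders. When the centres fill a domain, Schaback [15] doubles the $L_2$ order to $2\tau=n+s$ on a subspace of smoother functions, and Karvonen, Santin and Wenzel [9] obtain the intermediate orders. For polyharmonic splines, Matveev [11] and, on finite grids, Bejancu [3] prove the order $n+s$ away from the boundary, where Johnson's obstruction [8] does not apply. Saturation theorems for centres filling a domain are due to Schaback and Wendland [16] and to Wenzel [20]. The latter deduces $f=0$ from an $L_2$ order larger than $n+s$ on all quasi-uniform sequences. In the local setting of [21], (1.4) gives $f=0$ as soon as the error is $o(h^{s/2})$ at every point. For the trivariate $C^2$ function these thresholds are $6$ and $3/2$.

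The cause is the limited smoothness (1.2) at the edge of the support. It is known that singularities of a covariance away from the origin can destroy the screening effect in Kriging (Stein [17]). The focusing of spherical singularities is classical for the wave equation (Littman [10]). Hou and Li [7] show, with specially built kernels, that the Sobolev space alone does not determine uniform bias bounds in ridge regression. For (1.4) more is needed, because a fixed smooth $f$ contains almost nothing at frequency $1/h$ that could be focused. Our centres first create an oscillation at this frequency on a plane, then pass it along a chain of balls to a spherical cap, and finally concentrate it at $x$. Each step retains a fixed fraction of the native space norm.

Constants $c,C>0$ may change from line to line, but never depend on $h$. All functions are real-valued.

## 2 Variational selection of centres

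The inner product $(f,g)=(2\pi)^{-n}\int\hat f\,\overline{\hat g}\,\hat\psi^{-1}d\omega$ of $F_\phi$ has the reproducing kernel $\psi(x-y)$. For compact $A$, let $P_A$ be the orthogonal projector onto the closed span of the $\psi(\cdot-y)$, $y\in A$. Then $P_Af$ has the least norm among all functions equal to $f$ on $A$, and $f-P_Af$ is the projection of $f$ onto the functions vanishing on $A$. Since translation is continuous in $F_\phi$,

$$\|P_Xf-P_Af\|\to0\quad\text{when finite sets }X\subset A\text{ become dense in }A. \tag{2.1}$$

If $X$ satisfies $h_\rho(y)\le h\le h_0$ and $\tilde f\in F_\phi$, then the shifted centres $X+x-y$ and (1.3) give

$$E_\mu(f,x,h)\ge|(\tilde f-P_X\tilde f)^{(\mu)}(y)|-C\,\|\tilde f(\cdot+y-x)-f\|\,h^{s/2-|\mu|}. \tag{2.2}$$

Adding a centre $y\notin X$ is one Gram–Schmidt step, as in the Newton basis of [12]. With the value $\kappa:=\|\psi(\cdot-y)-P_X\psi(\cdot-y)\|>0$ of the Kriging function,

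$$(P_{X\cup\{y\}}u,P_{X\cup\{y\}}v)=(P_Xu,P_Xv)+\kappa^{-2}\,(u-P_Xu)(y)\,(v-P_Xv)(y). \tag{2.3}$$

The next lemma says that two functions which are large at the same points can be coupled by a choice of centres, whatever their signs are.

**Lemma 2.4** *Let $X$ and $G$ be finite sets such that $\sum_{y\in G}w(y)^2\le B\|w\|^2$ for all $w\in F_\phi$ vanishing on $X$. If $u,v$ vanish on $X$ and have norm at most one, then*

$$\sum_{y\in G}|u(y)v(y)|\le8B\gamma^{1/3},\qquad\text{where}\quad\gamma:=\max_{Y\subseteq G}|(P_{X\cup Y}u,v)| .$$

**Proof.** Fix $\theta>0$ and a sign $\epsilon$. Writing $P=P_{X\cup Y}$, choose $Y\subseteq G$ to maximize

$$\epsilon\,(Pu,Pv)-\theta\left(\|Pu\|^2+\|Pv\|^2\right).$$

The empty set gives the value zero, so $\|Pu\|^2+\|Pv\|^2\le\gamma/\theta$. Put $u'=u-Pu$ and $v'=v-Pv$. No further point increases the maximum, and (2.3) yields

$$\epsilon\,u'v'\le\theta(u'^2+v'^2)\quad\text{on }G .$$

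(On $X\cup Y$ both sides are zero.) Now $uv=u'v'+(Pu)v+u'(Pv)$, and all factors vanish on $X$. The hypothesis and the Cauchy–Schwarz inequality give

$$\sum_{y\in G}(\epsilon\,u(y)v(y))_+\le2B\theta+2B\sqrt{\gamma/\theta}.$$

Add the inequalities for both signs and take $\theta=\gamma^{1/3}$, or let $\theta\to0$ if $\gamma=0$. □

## 3 Difference functionals

In Sections 3–5 the dimension $n\ge3$ is odd. Then $\tau\ge2$ is an integer, $m\ge\tau$, and $m-s=(n-1)/2$. With unit vectors $e_1,\dots,e_n$ we set

$$t:=h^{\tau-1/2},\qquad\Gamma:=te_n+h\mathbb Z^n,\qquad N:=2\tau .$$

Let $Q$ be a cube whose side is a fixed multiple of $h$, and let $l\ge\tau$ be an integer. By the Bramble–Hilbert lemma [5] and the embedding $H^\tau\subset C^{1/2}$, every $w\in H^l(Q)$ splits as $w=p+\tilde w$, where $p$ is a polynomial of degree less than $l$ and

$$\sup_Q|\tilde w|+\sup_{y\ne y'\in Q}\frac{|\tilde w(y)-\tilde w(y')|}{(|y-y'|/h)^{1/2}}+\sum_{i=0}^lh^{i-n/2}|\tilde w|_{H^i(Q)}\le Ch^{l-n/2}|w|_{H^l(Q)} . \tag{3.1}$$

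**Lemma 3.2** *The following estimates hold for small $h$.*

*a) For $z$ in a subset of $\Gamma$, let $\ell_z$ be a combination of point evaluations within distance $Dh$ of $z$, with coefficients of absolute sum at most $D$. If each $\ell_z$ annihilates the polynomials of degree less than $l$, where $l\ge\tau$, then $\sum_z\ell_z(w)^2\le C_D\,h^{2l-n}\|w\|_{H^l}^2$.*

*b) If the points of $Z$ have mutual distances at least $h$, then $\sum_{y\in Z}w(y)^2\le C(h^{-n}\|w\|_{L_2}^2+h^s\|w\|^2)$.*

*c) Let $w$ vanish at all points of $te_n+Lh\mathbb Z^n$ in a fixed ball. If $z$ runs over the points of $\Gamma$ in a fixed smaller concentric ball and $|y_z-z|\le\sqrt n\,h$, then $\sum_zw(y_z)^2\le C_L\,h^s\|w\|^2$.*

**Proof.** For a), sum (3.1) over cubes of bounded overlap. For b), sum the scaled Sobolev inequality in the same way. For c), apply a) with $l=\tau$ to the error at $y_z$ of tensor product polynomial interpolation at $\tau^n$ neighbouring zeros of $w$. □

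For a coordinate direction $a$ and $z\in\mathbb R^n$ we use the differences

$$\lambda_z(w):=h^{-s/2}\sum_{i=0}^N(-1)^{N-i}\binom Ni\,w(z+iha). \tag{3.3}$$

Their representers are hardly noticed by widely spaced centres.

**Lemma 3.4** *Let $R'\subset\Gamma$ have at most $Dh^{-d}$ points, and let $g\in F_\phi$ represent $\lambda=h^{d/2}\sum_{z\in R'}\pm\lambda_z$, with arbitrary signs. Suppose that $1\le L\le1/h$, and that each $y\in X$ with $g(y)\ne0$ has distance at least $Lh$ from all other points of $X$. Then*

$$\|g\|\le C_D,\qquad\|P_Xg\|\le C_D\,L^{-s/2}.$$

**Proof.** Lemma 3.2 a) with $l=\tau$ and $l=2\tau$ gives $|\lambda(w)|\le C\|w\|$ and $|\lambda(w)|\le Ch^\tau\|w\|_{H^{2\tau}}$. The first inequality bounds $\|g\|$. The second and (1.1) give

$$\|g\|_{L_2}^2=\lambda(\psi*g)\le Ch^\tau\|g\|_{L_2}.$$

Hence $\sum_{y\in X}g(y)^2\le Ch^s$ by Lemma 3.2 b).

Take a smooth $\chi$ supported in $K_{1/3}(0)$ with $\chi(0)=1$. The function $\sum_{y\in X}g(y)\chi((\cdot-y)/(Lh))$ equals $g$ on $X$, and its nonzero terms have disjoint supports. Its squared norm is at most $C(Lh)^{-s}h^s$, and this bounds $\|P_Xg\|^2$. □

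## 4 Transfer along the edge of the support

Let $J:=\lceil\rho\rceil+2\ge3$, and define

$$z_j:=je_1\quad(0\le j\le J),\qquad x_*:=z_{J+1}:=z_J+e_n .$$

For $0\le j\le J$ put

$$a_j:=z_{j+1}-z_j,\qquad r_j:=4^{j-J}/100,\qquad B_j:=K_{r_j}(z_j),\qquad B_j^*:=K_{2r_j}(z_j),$$

and let $a_{J+1}:=e_n$. The *stations* of the construction are

$$S_0:=B_0\cap\{y_n=0\},\qquad S_j:=B_j\ \ (0<j<J),\qquad S_J:=B_J\cap\{|y-x_*|=1\},\qquad S_{J+1}:=\{x_*\}.$$

Their dimensions $d_j$ are $n-1$, $n$, $n-1$ and $0$, respectively. At most $C_Dh^{-d_j}$ points of $\Gamma$ lie within distance $Dh$ of $S_j$.

**Definition 4.1** *A **comb** at station $j$ with parameter $M\in\mathbb N$ consists of a set $R\subset\Gamma$ of at least $h^{-d_j}/M$ points within distance $Mh$ of $S_j$ and, for each $y\in R$, of $m+1$ distinct **teeth***

$$y+\theta_{y,i}\,ha_j,\qquad\theta_{y,i}\in\{0,1/M,\dots,(M-1)/M\},\quad0\le i\le m .$$

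*For $j=0$ we also require $R\subset S_0+te_n$. A function $u$ is **$M$-large** at station $j$ if $|u|\ge h^{(s+d_j)/2}/M$ at all teeth of such a comb.*

All conditions persist when $M$ is replaced by a multiple. The teeth belonging to $y$ carry the scaled divided difference

$$\sigma_y(w):=h^{-s/2}\,[\theta_{y,0},\dots,\theta_{y,m}]\,w(y+\theta ha_j),$$

taken with respect to $\theta$. Its coefficients are at most $C_Mh^{-s/2}$ in absolute value, and it annihilates the polynomials of degree less than $m$. In the next two lemmas $0\le j\le J$, and (3.3) is formed with $a=a_j$.

**Lemma 4.2** *For each $M$ there are $c,D>0$ such that the following holds for small $h$. Given a comb at station $j$ with parameter $M$, there are a set $R'\subset\Gamma$ within distance $Dh$ of $S_{j+1}$ and signs such that*

$$\sigma:=h^{d_j/2}\sum_{y\in R}\pm\sigma_y\qquad\text{and the representer $g$ of}\qquad\lambda:=h^{d_{j+1}/2}\sum_{z\in R'}\pm\lambda_z$$

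*satisfy $\sigma(g)\ge c$.*

**Proof.** Let $T(y,z)$ be the result of applying $\sigma_y$ and $\lambda_z$ to the two variables of $\psi(\xi-\eta)$, for $y\in R$ and $z$ near $S_{j+1}$. By (1.2),

$$|T(y,z)|\le\begin{cases}Ch^{m-s}=Ch^{(n-1)/2}&\text{if }\big||y-z|-1\big|\le(N+1)h,\\ Ch^{N-s}=Ch^n&\text{otherwise.}\end{cases} \tag{4.3}$$

In the first case all values of $\psi$ involved are $O(h^m)$. In the second, the $N$-th difference is taken in a region where $\psi$ has bounded derivatives.

*The first bound is attained.* We claim that there is an integer $i_0=i_0(M)$ such that

$$\max_{|i|\le i_0}|T(y,z+iha)|\ge ch^{(n-1)/2} \tag{4.4}$$

whenever $\operatorname{dist}(z,S_{j+1})\le\sqrt n\,h$ and $\big||y-z|-1\big|\le(M+\sqrt n)h$.

Put $\beta_i:=\sigma_y(\psi(\cdot-z-iha))$. Since $a\cdot(z-y)\ge0.9\,|z-y|$, we can fix $i_0$ so that the segment from $y$ to $y+ha$ lies outside the unit sphere about $z+iha$ for $i\ge i_0$, and inside it for $i=-i_0$. Thus $\beta_i=0$ for $i\ge i_0$. The mean value theorem for divided differences and (1.2) give

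$$|\beta_{-i_0}|=\frac{h^{m-s/2}}{m!}\,|\partial_a^m\psi(\xi)|=h^{m-s/2}\left(q(1)\,|a\cdot\xi|^m+O(h)\right)\ge ch^{m-s/2}$$

at some $\xi=y-z+O(h)$ with $|\xi|<1$. Summing $N$ times expresses $\beta_{-i_0}$ as a combination, with bounded coefficients, of the forward differences

$$\Delta^N\beta_i=h^{s/2}\,T(y,z+iha),\qquad-i_0\le i<i_0 .$$

This proves (4.4).

*The case $j=J$.* Let $z\in\Gamma$ be nearest to $x_*$. Then (4.4) applies to every $y\in R$, and one index $i$ serves a fixed proportion of them. With $R'=\{z+iha\}$ and suitable signs,

$$\sigma(g)=h^{(n-1)/2}\sum_{y\in R}|T(y,z+iha)|\ge c\,h^{(n-1)/2}\,h^{1-n}\,h^{(n-1)/2}=c .$$

*The case $j<J$.* Let $R'$ consist of all points of $\Gamma$ within distance $(\sqrt n+i_0)h$ of $S_{j+1}$.

For $y\in R$, the unit sphere about $y$ meets $S_{j+1}$ at a point within $r_{j+1}/2$ of $z_{j+1}$. If $j+1<J$, the point $y+e_1$ will do. If $j+1=J$, move along the arc $x_*-e_n\cos\theta+e_1\sin\theta$, $|\theta|\le r_J/2$. On it the distance to $y$ has derivative at least $0.9$, and at $\theta=0$ it differs from $1$ by at most $r_J/4+Mh$.

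The intersection therefore contains a cap of fixed size of a sphere of dimension $d_{j+1}-1$ and radius at least $1/2$. At least $ch^{1-d_{j+1}}$ points of $\Gamma$ lie within $\sqrt n\,h$ of this cap. We apply (4.4) to them, noting that each element of $R'$ arises at most $2i_0+1$ times, and obtain

$$\sum_{y\in R}\sum_{z\in R'}T(y,z)^2\ge ch^{n-d_j-d_{j+1}}. \tag{4.5}$$

One of the stations $j$, $j+1$ is a ball. Let $\eta$ run over the set $R$ or $R'$ belonging to this station. Let $\xi$ run over the other set, whose station has dimension $d:=d_j+d_{j+1}-n$, and write the entries as $T_{\xi\eta}$.

For fixed $\eta$, at most $Ch^{1-d}$ points $\xi$ fall under the first case of (4.3). For $d=n$ this is a volume count. For $d=n-1$ it follows from uniform transversality: the unit sphere about $\eta$ has normals close to $\pm e_1$ there, while $S_0$ and $S_J$ have normals close to $\pm e_n$. Consequently

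$$\sum_\xi T_{\xi\eta}^2\le Ch^{1-d}h^{n-1}+Ch^{-d}h^{2n}\le Ch^{n-d}.$$

Together with (4.5), whose right-hand side is $ch^{-d}$, this gives

$$\sum_\eta\Big(\sum_\xi T_{\xi\eta}^2\Big)^{1/2}\ge ch^{-d}h^{(d-n)/2}=ch^{-(d_j+d_{j+1})/2}.$$

By Khinchin's inequality, the mean of $\sum_\eta|\sum_\xi\epsilon_\xi T_{\xi\eta}|$ over all signs $\epsilon_\xi$ is at least $3^{-1/2}$ times the left-hand side. Fix signs that reach this mean, and choose the sign for each $\eta$ to make its term nonnegative. □

The next lemma turns large differences back into a comb, now pointing in the direction $a_{j+1}$.

**Lemma 4.6** *Let $d=d_{j+1}$ and $\|u\|\le1$, and let $R'\subset\Gamma$ lie within distance $Dh$ of $S_{j+1}$. If $h$ is small and $h^{d/2}\sum_{z\in R'}|\lambda_z(u)|\ge c_0>0$, then $u$ is $M$-large at station $j+1$, with $M$ depending only on $c_0$ and $D$.*

**Proof.** Let $b_z$ be the $H^\tau$ seminorm of $u$ on the cube of side $2(N+1)h$ centred at $z$. Then $\sum_zb_z^2\le C$, and (3.1) gives

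$$|\lambda_z(u)|\le Cb_z,\qquad|\lambda_{z+\theta ha_{j+1}}(u)-\lambda_z(u)|\le C\theta^{1/2}b_z\quad(0\le\theta\le1).$$

Let $\epsilon>0$. The points with $|\lambda_z(u)|<\epsilon h^{d/2}$ contribute at most $C\epsilon$ to $h^{d/2}\sum|\lambda_z(u)|$. Those with $b_z>h^{d/2}/\epsilon$ contribute at most $C\epsilon\sum b_z^2\le C\epsilon$. Fix $\epsilon$ so that the remaining points contribute at least $c_0/2$. Each of them contributes at most $Ch^d/\epsilon$, so there are at least $ch^{-d}$ of them.

For these $z$ and a sufficiently large fixed integer $M'>(N+1)(m+1)$, we have

$$|\lambda_{z+\theta ha_{j+1}}(u)|\ge\tfrac12\epsilon h^{d/2}\qquad\text{for }\theta=l/M',\quad0\le l<(N+1)(m+1).$$

For each such $\theta$, (3.3) provides an index $i\in\{0,\dots,N\}$ with

$$|u(z+iha_j+\theta ha_{j+1})|\ge2^{-N-1}\epsilon\,h^{(s+d)/2}.$$

One index occurs for $m+1$ values of $\theta$, and these give teeth at the point $z+iha_j\in\Gamma$. Each point arises from at most $N+1$ points $z$. A suitable multiple $M$ of $M'$ meets all conditions of Definition 4.1. □

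## 5 Construction of centres for lower error bounds

Put

$$K:=K_{J-1/2}(x_*),\qquad\Sigma:=B_0^*\cap\{y_n=0\},\qquad A:=K\cup\Sigma .$$

The ball $K$ contains $K_{\rho+3/2}(x_*)$ and $B_1^*,\dots,B_J^*$, and it has positive distance from $B_0^*$. Since $\tau\ge2$, first derivatives of functions in $F_\phi$ have $L_2$ traces on the plane $y_n=0$. In this section we assume $\|f\|=1$ and

$$\partial_n(f-P_Af)\ \text{ does not vanish almost everywhere on }S_0 . \tag{5.1}$$

Let $L_0,\dots,L_J$ be positive integers, each dividing the next, and put $\Gamma_j:=te_n+L_jh\mathbb Z^n$. The initial centres are

$$X_0:=\Big(\Sigma\cap\big(\tfrac h2e_2+L_0h\mathbb Z^n\big)\Big)\ \cup\ (K\cap\Gamma_J)\ \cup\ \bigcup_{j=1}^J(B_j^*\cap\Gamma_j)\ \subset A .$$

The teeth at station $0$ lie at height $t$ above the centres in $\Sigma$. For $\tau=2$ this height is $h^{3/2}$, the critical amplitude of boundary oscillations for the biharmonic operator found by Arrieta and Lamberti [2]. We borrow this scaling.

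**Lemma 5.2** *There is an $M_0$, independent of $L_0,\dots,L_J$, such that $f-P_{X_0}f$ is $M_0$-large at station $0$ for small $h$. Moreover, if $G$ is the set of teeth of a comb with fixed parameter at a station $j\le J$, and $h$ is small, then*

$$\sum_{y\in G}w(y)^2\le C_{L_j}h^s\|w\|^2\qquad\text{for all $w\in F_\phi$ vanishing on }X_0 . \tag{5.3}$$

**Proof.** For $j\ge1$, (5.3) follows from Lemma 3.2 c).

For $z\in R_0:=\Gamma\cap(S_0+te_n)$, take any $y_z=z+\theta_zhe_1$ with $0\le\theta_z\le1$, and put $\bar y_z:=y_z-te_n\in\Sigma$. Let $D_zw$ be the mean of $\partial_nw$ over the $(n-1)$-dimensional cube of side $h$ in $\{y_n=0\}$ centred at $z-te_n$. We assert

$$\begin{aligned}\sum_z|w(y_z)-w(\bar y_z)-tD_zw|^2&\le Ch^{s+1/2}\|w\|^2,\\ \sum_z|tD_zw|^2&\le Ch^s\|w\|^2,\\ \sum_zw(\bar y_z)^2&\le C_{L_0}h^s\|w\|^2\quad\text{if }w=0\text{ on }X_0 .\end{aligned} \tag{5.4}$$

The second line is the trace theorem, because $t^2h^{1-n}=h^s$. The third is Lemma 3.2 a) for the error of tensor product interpolation at $\tau^{n-1}$ neighbouring centres in $\Sigma$.

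For the first line, split $w=p+\tilde w$ as in (3.1), with $l=\tau$, on the cube $Q$ of side $4h$ centred at $z-te_n$. By (3.1) and the scaled trace theorem, $\tilde w$ contributes at most $C((t/h)^{1/2}+t/h)\,h^{s/2}|w|_{H^\tau(Q)}$ to $|w(y_z)-w(\bar y_z)-tD_zw|$. The polynomial contributes at most

$$Cth\max_Q|\nabla^2p|\le Cth^{1-n/2}|p|_{H^2(Q)}\le Ch^{(s+1)/2}\|w\|_{H^\tau(Q)} .$$

As $t/h\le h^{1/2}$, squaring and summing proves (5.4). This also gives (5.3) for $j=0$.

Now let $u=f-P_{X_0}f$ and $u_0=f-P_Af$. Both vanish on $X_0$, the function $u_0$ vanishes on $\Sigma$, and $\|u-u_0\|\to0$ by (2.1). Apply the first line of (5.4) to $u$ and the other two to $u-u_0$. The result is

$$\sum_z|u(y_z)-tD_zu_0|^2=o(t^2h^{1-n}).$$

The step functions formed by the cube means converge in $L_2$ to the trace of $\partial_nu_0$. By (5.1) there is thus a $b>0$, depending only on $u_0$, such that $|D_zu_0|\ge2b$ for at least $bh^{1-n}$ points $z\in R_0$. Except for $o(h^{1-n})$ of these, we have $|u(y_z)|\ge bt$ for all the choices $\theta_z=i/(m+1)$, $0\le i\le m$. Since $t=h^{(s+d_0)/2}$, this is the first assertion. □

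The order in which the constants are fixed matters in the following induction.

**Lemma 5.5** *One can choose $M_0,L_0,M_1,L_1,\dots,L_J,M_{J+1}$, in this order, so that the following holds for $0\le j\le J+1$. Whatever the later integers $L_j,\dots,L_J$ are, for small $h$ there is a set*

$$X_j=X_0\cup Y_0\cup\dots\cup Y_{j-1}$$

*such that $f-P_{X_j}f$ is $M_j$-large at station $j$. Here each $Y_i$ is a possibly empty set of teeth of a comb at station $i$ with parameter $M_i$.*

**Proof.** Lemma 5.2 covers $j=0$. Assume the statement for some $j\le J$. Write $X=X_j$ and $u=f-P_Xf$, and let $G$ be the set of teeth on which $u$ is large.

Lemma 4.2 supplies $\sigma$, $\lambda$ and $g$ with $\sigma(g)\ge c_1$. By Lemma 3.2 a), both functionals have norm at most $C_1$. The constants $c_1,C_1$ depend only on $M_j$.

For small $h$, the function $g$ is supported in $K_{1.02}(z_{j+1})$. Since $|z_{j+1}-z_i|\ge\sqrt2$ for $i<j$, it vanishes within distance $1/4$ of $B_0^*,\dots,B_{j-1}^*$. These balls contain $Y_0,\dots,Y_{j-1}$, and the centres outside them have mutual distances at least $L_jh$. Lemma 3.4 therefore gives $\|P_Xg\|\le CL_j^{-s/2}$, with $C$ depending only on $M_j$.

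We now fix $L_j$ so large that $v:=g-P_Xg$ satisfies $\sigma(v)\ge c_1/2$. The coefficients of $\sigma$ are $O(h^{(d_j-s)/2})$, and $u$ is $M_j$-large on $G$. Hence

$$\sum_{y\in G}|v(y)|\ge ch^{(s-d_j)/2},\qquad\sum_{y\in G}|u(y)v(y)|\ge ch^s .$$

Apply Lemma 2.4 to $u$ and $v/C_1$, with $B=C_{L_j}h^s$ from (5.3). It yields a set $Y\subseteq G$ with $|(P_{X\cup Y}u,v)|\ge c_2$, where $c_2>0$ depends only on $M_j$ and $L_j$.

The function $P_{X\cup Y}u=P_{X\cup Y}f-P_Xf$ is orthogonal to $P_Xg$. We may thus replace $v$ by $g$, and get

$$|\lambda(f-P_Xf)-\lambda(f-P_{X\cup Y}f)|\ge c_2 .$$

One of the choices $Y_j=\emptyset$, $Y_j=Y$ gives $|\lambda(f-P_{X_{j+1}}f)|\ge c_2/2$. Lemma 4.6 now provides $M_{j+1}$, depending only on $M_j$ and $L_j$. □

At the last station this is the lower bound we are looking for.

**Theorem 5.6** *Let $n\ge3$ be odd, let $f\in F_\phi$ satisfy (5.1), and let $|\mu|\le k$. Then there is a $c>0$ with*

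$$E_\mu(f,x_*,h)\ge ch^{s/2-|\mu|}\qquad\text{for all small }h .$$

*An error of this size is produced by centres in $K_{\rho+4}(x_*)$ with mutual distances at least $ch$.*

**Proof.** Normalize $\|f\|=1$, take $X=X_{J+1}$ from Lemma 5.5, and put $u_h=f-P_Xf$. There are points $y_h=x_*+O(h)$ with $|u_h(y_h)|\ge ch^{s/2}$. To include derivatives, consider

$$U_h(\xi):=h^{-s/2}u_h(y_h+h\xi).$$

These functions have bounded $H^\tau$ seminorms on $\mathbb R^n$. They also have bounded $L_2$ norms on $K_{1/h}(0)$, by Lemma 3.2 c) applied in $K$ with a maximum point of $|u_h|$ in each grid cell.

On bounded balls the embedding $H^\tau\subset C^k$ is compact. Every sequence $h\to0$ therefore has a subsequence along which $U_h$ converges locally in $C^k$ to some $U\in L_2(\mathbb R^n)$ with $U(0)\ne0$. The Fourier transform shows that $U^{(\mu)}$ is not identically zero. It follows that there are $D,c>0$ with $\max_{|\xi|\le D}|U_h^{(\mu)}(\xi)|\ge c$ for all small $h$, since otherwise a diagonal sequence would have a limit with $U^{(\mu)}=0$. Thus

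$$|u_h^{(\mu)}(y_h')|\ge ch^{s/2-|\mu|}\qquad\text{for some }y_h'=x_*+O(h).$$

The centres satisfy $h_\rho(y_h')\le\sqrt n\,L_Jh$, and $\|f(\cdot+y_h'-x_*)-f\|\to0$. By (2.2),

$$E_\mu(f,x_*,\sqrt n\,L_Jh)\ge ch^{s/2-|\mu|}$$

for all small $h$. Renaming $h$ gives the stated inequality.

Before the shift in (2.2), all centres outside $\Sigma$ belong to one cubic grid of spacing $h/(M_0\cdots M_J)$. The centres in $\Sigma$ are $L_0h$ apart, and they differ from those of $Y_0$ by at least $h/2$ in the second coordinate. Finally, all centres lie in $K\cup B_0^*\subset K_{J+1/2}(x_*)$, and $J<\rho+3$. □

## 6 Local orders in odd and even dimensions

Condition (5.1) can always be met by translating $f$.

**Theorem 6.1** *Let $n\ge3$ be odd, $k\ge0$ and $\rho>0$. For every nonzero $f\in F_\phi$ there is a nonempty open set $\Omega_f\subseteq\mathbb R^n$ such that, for $x\in\Omega_f$, $|\mu|\le k$ and all sufficiently small $h$,*

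$$c\,h^{k+1/2-|\mu|}\le E_\mu(f,x,h)\le C\,\|f\|\,h^{k+1/2-|\mu|}$$

*with $c=c(f,x)>0$. The lower bound is produced by centres in $K_{\rho+4}(x)$ with mutual distances at least $ch$. If $f$ is real analytic, the complement of $\Omega_f$ has measure zero.*

**Proof.** Take a smooth function $\zeta\ne0$ on $\{y_n=0\}$ with support in $S_0$, and define

$$\Lambda(w):=\int_{y_n=0}\zeta\;\partial_n(w-P_Aw).$$

This functional is continuous on $F_\phi$. It annihilates all $w$ that vanish near $A$, so it is a distribution with compact support. It is not zero: if $\chi$ is a narrow cutoff with $\chi(0)=1$, then $w=y_n\chi(y_n)\zeta(y_1,\dots,y_{n-1})$ vanishes on $A$, and $\Lambda(w)=\int\zeta^2$. Hence $\hat\Lambda$ is a nonzero entire function, and its real zeros form a null set.

The continuous function $F(x):=\Lambda(f(\cdot+x-x_*))$ satisfies $|\hat F|=|\hat\Lambda|\,|\hat f|$. Therefore $\Omega_f:=\{F\ne0\}$ is open and nonempty. For $x\in\Omega_f$ the translate $f(\cdot+x-x_*)$ satisfies (5.1), and Theorem 5.6 gives the lower bound. The upper bound is (1.3).

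If $f$ is real analytic, so is its convolution $F$ with a compactly supported distribution. Then the zeros of $F$ form a null set. □

For even $n$ the edge of the support is smoother by half an order, relative to the origin. Theorems 1 and 2 of [4], based on work of Zastavnyi and of Chernih and Hubbert, give $\hat\psi(\omega)=c|\omega|^{-2\tau}(1+O(|\omega|^{-1/2}))$ at infinity. With (1.1) this means

$$\hat\psi(\omega)^{-1}=b\,(1+|\omega|^2)^\tau+O\big((1+|\omega|)^{2\tau-1/2}\big),\qquad b>0 . \tag{6.2}$$

We combine (6.2) with a cutoff argument of the kind used by Nitsche and Schatz [13] and with the duality argument of [15].

**Theorem 6.3** *Let $n$ be even, $\rho>0$ and $f\in H^{\tau+1/2}(\mathbb R^n)$. Then for all $x$, all $|\mu|\le k$ and small $h$,*

$$E_\mu(f,x,h)\le C\,\|f\|_{H^{\tau+1/2}}\,h^{k+1-|\mu|}.$$

**Proof.** Let $h_\rho(x)\le h$ and $u=f-P_Xf$. Put $w=\chi u$, where $\chi$ is smooth, supported in $K_\rho(x)$ and equal to one near $x$. The commutator of $(1-\Delta)^\tau$ with $\chi$ has order $2\tau-1$. Together with (6.2), this gives

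$$\|w\|_{H^\tau}^2\le C\,|(u,\chi w)|+C\,\|u\|_{H^\tau}\|w\|_{H^{\tau-1/2}} .$$

As $\chi w$ vanishes on $X$, we have $(u,\chi w)=(f,\chi w)$. Using (1.1) and $\|u\|\le\|f\|$, we find

$$\|w\|_{H^\tau}^2\le C\,\|f\|_{H^{\tau+1/2}}\|w\|_{H^{\tau-1/2}} .$$

Every point of $K_\rho(x)$ lies within distance $h$ of a zero of $w$ in that ball. For such functions, real $\tau>n/2$ and small $h$, the sampling inequality of [1] gives $\|w\|_{L_2}\le Ch^\tau\|w\|_{H^\tau}$. By interpolation of norms, $\|w\|_{H^{\tau-1/2}}\le Ch^{1/2}\|w\|_{H^\tau}$, and so $\|w\|\le Ch^{1/2}\|f\|_{H^{\tau+1/2}}$. Now apply (1.3) to $w$, for which $P_Xw=0$. □

**Theorem 6.4** *Let $n$ be even and $0<\rho<1$. There is an $f\in C_0^\infty(\mathbb R^n)$ such that, for every $\alpha>k+1$,*

$$h^{-\alpha}E_0(f,0,h)\to\infty\qquad(h\to0).$$

**Proof.** The number $\nu:=\tau-1/2=k+n/2$ is a positive integer, and $m-\nu=k+1$. Take a radial $\chi\in C_0^\infty$ which vanishes on $K_\rho(0)$ and equals one near the unit sphere. Put

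$$f(y):=\chi(y)(|y|-1)^\nu .$$

We may assume $\alpha<k+3/2$. Choose $0<\epsilon<1$ with $(1+\epsilon)(k+1+2\epsilon)<\alpha$, and an integer $N$ with $\epsilon N>\nu+1+2m$. Set $\delta:=h^{1+\epsilon}$.

Let $A_0$ be the union of the annulus $h\le|y|\le\rho$ and the spheres $|y|=1+(N+i)\delta$, $1\le i\le\nu$. Let $S$ be the sphere $|y|=1+(N-\frac12)\delta$, let $\sigma$ be the mean value over $S$, and put $A_1:=A_0\cup S$. The radial function

$$f_\delta(y):=\chi(y)\prod_{i=1}^\nu\big(|y|-1-(N+i)\delta\big)$$

vanishes on $A_0$ and has $|\sigma(f_\delta)|\ge c\delta^\nu$.

Let $w$ represent $\sigma$ on the subspace of functions vanishing on $A_0$. Then $w$ is radial, lies in the range of $P_{A_1}$, and has the value $\|w\|^2>0$ on $S$. Therefore

$$P_{A_1}f_\delta=\sigma(f_\delta)\,\|w\|^{-2}\,w . \tag{6.5}$$

Taking spherical means maps $H^\tau(\mathbb R^n)$ continuously into $H^\tau(\frac12,2)$, by interpolation between integer orders. The latter space embeds into $C^{\nu-1,1-\epsilon}$. The radial profile of $w$ has $\nu$ zeros within $O(\delta)$ of the radius of $S$. Rolle's theorem gives $\|w\|^2=\sigma(w)\le C\delta^{\nu-\epsilon}\|w\|$, that is,

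$$\|w\|\le C\delta^{\nu-\epsilon}. \tag{6.6}$$

Next consider

$$g:=\sum_{i=0}^N(-1)^{N-i}\binom Ni\psi(\cdot-i\delta e_1).$$

It vanishes on the $\nu$ outer spheres. On $S$ only the nonnegative term $i=N$ survives. By (1.2) this term is at least $c\delta^m$ on the cap $y_1/|y|\ge1-1/(4N)$. Thus $\sigma(g)\ge c\delta^m$.

Let $\eta$ be a cutoff equal to one on the annulus and supported in $h/2\le|y|\le(1+\rho)/2$, with derivatives of order $l$ bounded by $C_lh^{-l}$. On its support, the derivatives of $g$ of order $l$ are $O(\delta^Nh^{-N-l})$. Since $\eta g=g$ on $A_0$,

$$\|P_{A_0}g\|\le\|\eta g\|\le C(\delta/h)^Nh^{-\nu-1}=o(\delta^m).$$

Hence $(w,g)=\sigma(g-P_{A_0}g)\ge c\delta^m$. With (6.5) and (6.6),

$$|(P_{A_1}f_\delta,g)|\ge c\,\delta^{m-\nu+2\epsilon}=c\,\delta^{k+1+2\epsilon}.$$

So $|P_{A_1}f_\delta|\ge c\delta^{k+1+2\epsilon}$ at one of the points $y=i\delta e_1$, where $f_\delta(y)=0$. By (2.1) the same holds, with a smaller $c$, for a finite set $X\subset A_1$ with $h_\rho(y)\le2h$. Finally $\|f_\delta(\cdot+y)-f\|\le C\delta$, and (2.2) gives

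$$E_0(f,0,2h)\ge ch^{(1+\epsilon)(k+1+2\epsilon)}-Ch^{k+3/2}.\qquad\square$$

**Remarks.**

- Theorem 6.1 is not a consequence of (1.1) or of the native space. The Matérn function with $\hat\psi=(1+|\omega|^2)^{-\tau}$ has the same native space and satisfies (6.2) in every dimension. The proof of Theorem 6.3 gives it a local order of at least $k+1$ for $f\in H^{\tau+1/2}$.
- The set $\Omega_f$ cannot always be all of $\mathbb R^n$. For $f=\psi(\cdot-x)$ the error at $x$ is the square of the Kriging function, and hence $O(h^s)$.
- The freedom of the centres outside $K_\rho(x)$, which is the distinctive feature of the estimate in [21], is essential. If the centres lie in a fixed compact set containing $K_\rho(x)$ and become dense in it, then (1.3) and (2.1) give the error $o(h^{s/2})$ at $x$.
- We have not tracked the constant $c(f,x)$, and the one produced by the induction is very small. For even $n$ we have determined only the exponent, and we do not know whether the conclusion of Theorem 6.4 holds at some point for every nonzero $f$.
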